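# Payoff and Revenue Equivalence without Equilibrium under a Time-Varying Number of Bidders

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Revenue equivalence between first-price and second-price auctions is a theorem about equilibrium. When the number of bidders keeps changing, learning bidders need not be near any equilibrium, and the equivalence is known to fail for bidders who jointly tune a single parameter. This study asks whether the changing environment itself is to blame. We prove that it is not. Suppose that each bidder learns its whole bid distribution by online gradient ascent, starting from its own strategy and observing only the highest competing bid. If the learning rates are equal, then welfare, revenue, and the payoffs of the individual bidder types match those of the second-price auction in the long run. This holds at a uniform polynomial rate for every value distribution on $[0,1]$, even if an adaptive adversary chooses the number of bidders in every round. Conversely, if the learning rates differ by any fixed factor, a periodic number of bidders costs the seller a constant amount per round. For these learners, equality of learning rates is therefore the exact condition under which the equivalence survives all time variation.

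## KEYWORDS

Auction, Revenue Equivalence, Online Gradient Ascent, Synchronization, Time-Varying Game

## 1 INTRODUCTION

An ad platform sells a stream of items to bidders whose strategies are set by learning algorithms. In a second-price auction, these algorithms have little to do, because truthful bidding is dominant. In a first-price auction, they must learn how far to shade their bids, and the answer depends on the competition.

Does the choice between the two mechanisms matter? The revenue equivalence theorem [17–19] says that it does not, provided that values are symmetric, independent, and private and that the bidders play an equilibrium. This study is about removing the last condition.

### 1.1 Time-Varying Environment

The equivalence extends to equilibria in which the number of bidders is drawn from a known distribution [12, 16]. Actual participation, however, has cycles and trends, and the platform can influence it. A learner then lags behind a moving target.

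Fujimoto, Ariu, and Abe [9] proposed comparing the mechanisms along such non-equilibrium trajectories. Their bidders share one estimate of the number of competitors and adjust it by gradient ascent. For a class of value distributions, they proved that first-price auctions dissipate payoff and can either raise or lower revenue. They also found inequivalence under time-varying values [10]. Two questions remain. Do separately learning bidders synchronize, as these studies assume? And does the inequivalence persist when bidders learn their whole bid functions?

### 1.2 Dynamical Systems Approach

Existing proofs that learning leads to the second-price outcome concern static environments. Ahunbay, Zheng, and Lin [3] treat gradient ascent under complete information. With private values, Bichler, Hierhager, and Höhener [4] prove convergence when all bidders share one strategy, allowing a fixed distribution over the number of rivals. For separate learners, there are results for concave priors [2] and numerical evidence beyond them [6].

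In changing environments, the known guarantees are one-sided. Learning gives approximately optimal welfare in dynamic populations [15]. Kumar, Schneider, and Sivan [14] showed that a seller cannot extract more than Myerson's optimal revenue from bidders who run gradient ascent on their bid distributions. See [7, 20] for extensions.

We use the concave formulation of [14], and our upper bound on payments is a variant of the arguments in [14, 20]. Joint potentials for learners with a common rate were developed by Ahunbay [1]. Our comparison of two bidders is a dynamic counterpart of the crossing argument of Chawla and Hartline [8]. We also borrow two ideas from conservation laws: $L^1$ contraction [13] and energy identities at a finite scale [11].

### 1.3 Our Contribution

- **We prove that independent learners synchronize.** With a common learning rate, the critical value for winning the first-price auction is close to the second price in almost all rounds, however the number of bidders varies (Thm. 4.1).
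- **We prove payoff and revenue equivalence without equilibrium.** The result needs no regularity of the value distribution and no stationarity or slowness of the environment (Thm. 4.2). To our knowledge, it is the first equivalence theorem for independent learners in an adversarially changing market.
- **We characterize when the equivalence fails.** Any fixed disparity in learning rates breaks it in some periodic environment, although every bidder has vanishing regret (Thm. 4.4 and Cor. 4.5).

## 2 PRELIMINARY: STATIC ENVIRONMENT

### 2.1 Setting

Let $F$ be any distribution function on $[0,1]$. Atoms and gaps in the support are allowed. Its quantile function is $v(q)=\min\{x\in[0,1]:F(x)\ge q\}$, so $v(0)=0$. Each of $n$ bidders privately draws an independent uniform quantile $q_i\in[0,1]$ and has value $v(q_i)$.

The highest bid wins. The winner pays its own bid in a first-price auction and the highest competing bid in a second-price auction. Write $Y_i$ for the highest quantile among the competitors of $i$. A maximum over no competitors is $0$.

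### 2.2 Equivalence in Equilibrium

Under truthful second-price bidding, bidder $i$ wins when $q_i>Y_i$ and pays $v(Y_i)$. In the symmetric first-price equilibrium, quantile $q$ bids $\mathbb E[v(Y_i)\mid Y_i<q]$. Thus, the classical equivalence has two parts. A common increasing strategy makes the critical value for winning equal to $v(Y_i)$, and each type pays this critical value on average. We will recover both parts from learning.

## 3 TIME-VARYING NUMBER OF BIDDERS

There are $N\ge2$ potential bidders and $T$ rounds. In round $t$, the environment chooses $n_t\in\{1,\dots,N\}$. It may use the entire history and the current strategies. A set $S_t$ of $n_t$ bidders then participates, with fresh independent quantiles. Bidders know $F$ but do not observe $n_t$. After the auction, each participant $i$ observes the highest competing bid $h_i$.

We compare this process with truthful second-price auctions on the same participants and values. We usually omit $t$ and mark the next round by $+$. Norms and the inner product $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure on $[0,1]$.

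### 3.1 Learning of Bid Distributions

Fix $L\ge1$. A strategy is a bid distribution with density at most $L$, that is, an element of

$$\mathcal H=\{H:[0,1]\to[0,1]\ \text{nondecreasing and $L$-Lipschitz},\ H(0)=0,\ H(1)=1\}.$$

Under $H$, quantile $q$ bids $\beta(q)=\min\{b:H(b)\ge q\}$. Ties have probability zero. Bidder $i$ wins exactly when $q_i$ exceeds the *critical quantile* $Q_i:=H_i(h_i)$.

The expected payoff of $H$ against a competing bid $h$ is

$$u(H;h)=\int_{H(h)}^1(v(q)-h)\,dq-\int_h^1(1-H(b))\,db .$$

This is concave in $H$, as observed for discrete bids in [14]. A supergradient at $H_i$ is the linear functional

$$g_i(z)=\int_{h_i}^1z(b)\,db-(v(Q_i)-h_i)\,z(h_i). \tag{1}$$

We set $g_i=0$ for $i\notin S_t$. Each bidder runs projected online gradient ascent with its own learning rate $\eta_i>0$:

$$H_i^+=\arg\max_{G\in\mathcal H}\Big\{\eta_i\,g_i(G)-\tfrac12\|G-H_i\|_2^2\Big\}. \tag{2}$$

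Our bounds use the quantities

$$\eta=\max_i\eta_i,\qquad \gamma=1-\frac{\min_i\eta_i}{\eta},\qquad s=\sqrt{3\eta L},\qquad \rho=\frac1{T\min_i\eta_i}+2s+\frac1L. \tag{3}$$

Here, $\gamma$ measures the disparity of the learning rates.

**Remark on gradient dynamics:** Eq. (2) is Algorithm 1 of [14], with a density bound in place of the bid grid and without a no-overbidding constraint. The density bound is a minimum slope for the bid function, as in [5]. It costs little: each bidder's time-average regret against *all* bid functions is at most $\rho$ (Lem. B.2).

### 3.2 Calculation of Payoff

Let $\Delta$ denote first-price minus second-price. Define the *overpayment* of quantile $q$ relative to its critical value by

$$p_i(q)=\mathbb I[i\in S_t,\ q>Q_i]\,(\beta_i(q)-v(Q_i)).$$

If bidder $i$ has quantile $q$, its payoff difference in the round is

$$\Delta w_i(q)=\mathbb I[i\in S_t]\big\{(v(q)-v(Q_i))_+-(v(q)-v(Y_i))_+\big\}-p_i(q). \tag{4}$$

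The first term is controlled by the *price discrepancy*

$$X=\sum_{i\in S_t}|v(Q_i)-v(Y_i)|.$$

The second term is a directional derivative. For a measurable weight $\omega:[0,1]\to[0,1]$, put $\psi(y)=\int_y^1\omega$. Fubini's theorem gives $\int_{h_i}^1\psi(H_i)\,db=\int_{Q_i}^1\omega(q)(\beta_i(q)-h_i)\,dq$. Hence

$$g_i(\psi(H_i))=\int_0^1\omega(q)\,p_i(q)\,dq. \tag{5}$$

### 3.3 Calculation of Revenue

Let $\mathrm{SW}$ be the winner's value and $R$ the revenue. With $\Delta w_i:=\Delta w_i(q_i)$ denoting the realized payoff difference,

$$\Delta R=\Delta\mathrm{SW}-\sum_i\Delta w_i,\qquad 0\le-\Delta\mathrm{SW}\le X. \tag{6}$$

For the last inequality, suppose that the first-price winner $j$ does not have the highest quantile. Then the welfare loss is $v(Y_j)-v(q_j)\le v(Y_j)-v(Q_j)$.

## 4 ANALYSIS OF LONG-RUN BEHAVIOR

A bar denotes the average over $t=1,\dots,T$. We bound expected *absolute* gaps, such as $\mathbb E|\Delta\bar R|$, so gains and losses on different sample paths cannot cancel.

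### 4.1 Assumptions

**Assumption 1 (Anonymous participation).** *Given the history and $n_t$, the set $S_t$ is uniform among the sets of size $n_t$.*

**Assumption 2 (No initial overbidding).** *The initial strategies satisfy $\beta_i(q)\le v(q)+1/L$ for all $i$ and $q$.*

**Interpretation:** Asm. 1 is the symmetry condition of the classical theorem: no bidder systematically faces stronger competition than another. It places no restriction on the sequence $n_t$. Asm. 2 allows the bidders to start far apart. For example, each may start from $(1-1/L)\beta(q)+q/L$ for its own monotone bid function $\beta\le v$.

### 4.2 Long-Run Synchronization

We first compare the allocations (see Appendix C.1 for the full proof).

**Theorem 4.1 (Synchronization).** *Under Asm. 1, for every $F$, every environment, and all initial strategies,*

$$\mathbb E\,|\Delta\overline{\mathrm{SW}}|\le\mathbb E\,\bar X\le 8N^2(\sqrt\rho+\gamma).$$

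*Proof Sketch.* Consider a smoothed version of $\sum_{i<j}\|H_i-H_j\|_1$. Wherever $H_i$ and $H_j$ cross, the two bidders have the same winning probability, whatever $n_t$ is. Integration by parts therefore leaves no boundary terms. It shows that the distance decreases at a rate given by the disagreement between the bidders' critical values. The distance is bounded and does not depend on $n_t$, so this disagreement is small on average. □

### 4.3 Long-Run Payoff and Revenue Equivalence

The following is our main theorem (see Appendix C.2 for the full proof).

**Theorem 4.2 (Equivalence without equilibrium).** *There is an absolute constant $C$ such that, under Asms. 1 and 2, for every $F$ and every environment,*

$$\mathbb E\Big[\,|\Delta\bar R|+\sum_i|\Delta\bar w_i|+\sum_i\int_0^1|\Delta\bar w_i(q)|\,dq\Big]\le CN^2(\sqrt\rho+\gamma).$$

*Proof Sketch.* By Thm. 4.1 and Eq. (4), it remains to show that $\bar p_i$ is small. By Eq. (5), without the projection, $\eta_i\int p_i$ would be the first-order decrease of $\frac12\|1-H_i\|_2^2$. Including the projection turns this into an inequality, which excludes sustained overpayment by any set of types.

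Excluding underpayment is harder, because the projection may block the opposite direction. We smooth the potential in the bid variable, which makes that direction almost feasible. Smoothing creates an error that need not be small. After summing over bidders, however, its unfavorable part is offset by the decrease of the distance in Thm. 4.1. This bounds total underpayment, and hence the underpayment of the individual types. □

**Corollary 4.3 (Common learning rate).** *Under Asms. 1 and 2, let $\eta_i=T^{-3/4}$ for all $i$ and $L=T^{1/4}$. Then the expected absolute gaps in time-average welfare, payoffs, and revenue are $O(N^2T^{-1/8})$.*

*Proof.* Here $\gamma=0$ and $\rho=O(T^{-1/4})$. □

**Remark on the corollary:** The bidders need not track the equilibrium. Suppose that values are uniform and $n_t$ alternates between $2$ and $3$. The two equilibrium bid distributions differ by $1/4$ at $b=1/2$, whereas a strategy moves by at most $s$ per round. The corollary covers this case, slow variation, and variation on the time scale of learning itself. It also covers a seller who manipulates $n_t$ to exploit the bidders' lag. What the seller gains while bids are falling is offset while they are rising.

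**Comparison with payoff dissipation:** In [9], the payoff gap is a total derivative minus a dissipation term. Under Eq. (2) with a common rate, no such term survives in the long run. The results are consistent, since the bidders of [9] move within a one-parameter family and update regardless of participation. Their inequivalence is thus a property of that learning model rather than a necessary effect of time variation.

**Remark on time-varying values:** The proofs of Thms. 4.1 and 4.2 use the constancy of $F$ only to bound overbidding (Lem. B.3). Suppose that the environment also chooses and announces $F_t$ before each round. Then Thm. 4.1 is unchanged, and Thm. 4.2 holds with the extra term $O(N)\sum_i\mathbb E\,\bar\Omega_i$, where $\Omega_i=\int_0^1(\beta_i-v_t)_+\,dq$.

### 4.4 Long-Run Inequivalence under Unequal Learning Rates

The dependence on $\gamma$ cannot be removed (see Appendix C.3 for the full proof).

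**Theorem 4.4 (Revenue loss).** *Let $N\ge3$, let values be uniform, and suppose Asm. 1 and $\rho\le1/5$. Let $n_t$ alternate between $2$ and $3$ in blocks of $\lfloor1/(100\eta)\rfloor$ rounds, starting with $2$. There are constants $c_N,C_N>0$, depending only on $N$, such that for all initial strategies,*

$$\mathbb E\,\Delta\bar R\le-c_N\gamma^4+C_N\rho,\qquad \mathbb E\sum_i\Delta\bar w_i\ge c_N\gamma^4-C_N\rho .$$

*Proof Sketch.* If the strategies differ, the item is misallocated and revenue falls. If a fast and a slow learner stay together without a revenue loss, their overpayments must vanish even over short periods. No slowly moving strategy achieves this for both two and three bidders. □

**Corollary 4.5 (Characterization).** *Fix $N\ge3$, and let $L$ and the $\eta_i$ depend on $T$ so that $\rho\to0$. Then $\mathbb E|\Delta\bar R|\to0$ uniformly over all value distributions, environments, and initial strategies satisfying Asms. 1 and 2 if and only if*

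$$\frac{\min_i\eta_i}{\max_i\eta_i}\to1 .$$

*The same holds for $\mathbb E\sum_i|\Delta\bar w_i|$.*

*Proof.* Thm. 4.2 gives sufficiency, and Thm. 4.4 gives necessity. □

**Remark on the corollary:** Every bidder in Thm. 4.4 has time-average regret at most $\rho$. Individual regret bounds alone therefore cannot imply equivalence in a time-varying environment.

## 5 CONCLUSION

For gradient learners on bid distributions, a common learning rate can replace equilibrium in the revenue equivalence theorem. It synchronizes the bidders (Thm. 4.1), equates payoffs and revenue under any time-varying number of bidders (Thm. 4.2), and is necessary for this conclusion (Cor. 4.5). Our results assume bounded values and anonymous participation, and they concern the rule in Eq. (2). The optimal dependence on $T$, $N$, and $\gamma$ remains open.

# Appendix

## A NOTATION

- $\mathbb E_t$: expectation given the history before round $t$ and $n_t$
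- $\mathbb A[\,\cdot\,]$: expectation of the time average
- $D_i=H_i^+-H_i$: one step of learning
- $\theta_i(b)=v(H_i(b))$: the value at which bidder $i$ starts to bid above $b$
- $\Omega_i=\int_0^1(\beta_i-v)_+\,dq$: the amount of overbidding
- $\delta=\sqrt\rho$ and $\varepsilon=\delta+\gamma$
- $x_+=\max(x,0)$ and $x_-=\max(-x,0)$

We extend $v$, $F$, and all $H\in\mathcal H$ by $0$ to the left of $[0,1]$ and by $1$ to the right. Thms. 4.1 and 4.2 are trivial if $\rho>1$, so Appendix C assumes $\rho\le1$. Then

$$2s,\quad \frac1L,\quad \frac1{\eta T},\quad \frac1T\quad\le\quad\delta^2\le\delta\le1 .$$

We also use

$$\int_0^1\big(v(y+\delta)-v(y-\delta)\big)\,dy\le2\delta. \tag{A1}$$

## B DERIVATIONS

### B.1 One Step of Learning

The set $\mathcal H$ is convex and compact in the uniform norm, and $|g_i(z)|\le2\sup|z|$. Thus, Eq. (2) has a unique solution, and it satisfies

$$\langle D_i,G-H_i^+\rangle\ge\eta_i\,g_i(G-H_i^+)\qquad\text{for all }G\in\mathcal H. \tag{A2}$$

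Maxima and minima preserve monotonicity and the Lipschitz bound. In particular,

$$\max\{H-c,\ \min\{G,H+c\}\}\in\mathcal H\qquad\text{for }G,H\in\mathcal H,\ c>0. \tag{A3}$$

**Lemma B.1.** *We have $\|D_i\|_\infty\le s$, $\|D_i\|_2^2\le2\eta s$, and $\|D_i\|_1\le2\eta$.*

*Proof.* Taking $G=H_i$ in (A2) gives $\|D_i\|_2^2\le2\eta\|D_i\|_\infty$. The function $D_i$ has slopes in $[-L,L]$ and vanishes at $0$ and $1$. Hence $\|D_i\|_2^2\ge2\|D_i\|_\infty^3/(3L)$, which gives the first two bounds.

For the third, use $\max\{H_i^+-c,\min\{H_i,H_i^++c\}\}$ in (A2), divide by $c$, and let $c\to0$. The left side tends to $-\|D_i\|_1$, and the right side is at least $-2\eta$. □

### B.2 Regret and Overpayment

**Lemma B.2.** *The following hold on every sample path.*

*(a) Each bidder's time-average regret against all bid functions, with payoffs averaged over its own quantile, is at most $\rho$.*

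*(b) For each weight $\omega:[0,1]\to[0,1]$, there is a function $\Phi_\omega:\mathcal H\to[-1,1]$, independent of $i$ and $1$-Lipschitz for $\|\cdot\|_1$, such that*

$$\Phi_\omega(H_i^+)-\Phi_\omega(H_i)\ge\eta_i\Big(\int_0^1\omega p_i\,dq-2s-\frac1L\Big). \tag{A4}$$

*(c) We have $\int_0^1(\bar p_i)_+\,dq\le\rho$.*

*Proof.* Let $\zeta:[0,1]^2\to[-1,1]$ be continuous, and nonincreasing and $1$-Lipschitz in its first argument. Write $\zeta[H](b)=\zeta(H(b),b)$, and suppose that $H+\zeta[H]\in\mathcal H$ for all $H\in\mathcal H$. The function

$$\Phi(H)=\int_0^1\!\!\int_0^{H(b)}\zeta(y,b)\,dy\,db$$

is concave and $1$-Lipschitz for $\|\cdot\|_1$. In particular, it varies by at most $1$ on $\mathcal H$. Concavity, (A2), and Lem. B.1 give

$$\Phi(H_i^+)-\Phi(H_i)\ge\langle\zeta[H_i^+],D_i\rangle\ge\eta_ig_i(\zeta[H_i^+])\ge\eta_i\big(g_i(\zeta[H_i])-2s\big). \tag{A5}$$

(a) Take $\zeta(y,b)=G(b)-y$ and sum (A5). By concavity of $u$, the time-average regret against $G\in\mathcal H$ is at most $\rho-1/L$.

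Now let the comparator use any bid function and even win ties. By increasing differences, its smallest optimal bid $\beta(q)$ is nondecreasing in $q$. It also satisfies $\beta\le v$. The bid function $\min\{\beta(q),1-1/L\}+q/L$ has its distribution in $\mathcal H$ and loses at most $1/L$ per round relative to $\beta$.

(b) Take $\zeta(y,b)=\min\{\psi(y),Lb-y\}$ with $\psi(y)=\int_y^1\omega$. The map $y\mapsto y+\psi(y)$ is nondecreasing and $1$-Lipschitz, and it fixes $1$. Hence $H+\zeta[H]=\min\{H+\psi(H),Lb\}\in\mathcal H$.

The difference $e=\psi(H_i)-\zeta[H_i]$ lies in $[0,1]$ and vanishes for $b\ge1/L$. By Eq. (1), $g_i(e)\le1/L$. Now (A4) follows from (A5) and Eq. (5).

(c) Sum (A4). It holds for all weights simultaneously, so we may take $\omega=\mathbb I[\bar p_i>0]$. □

### B.3 Overbidding

**Lemma B.3.** *Under Asm. 2, $\Omega_i\le s+2/L\le2\rho$ in every round.*

*Proof.* Define $B(b)=L\int_{b-2/L}^{b-1/L}F(x)\,dx-s$. This function is nondecreasing and $L$-Lipschitz, and

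$$F(b-2/L)-s\le B(b)\le F(b-1/L)-s .$$

We show by induction that $H_i\ge B$. Initially, Asm. 2 gives $H_i(b)\ge F(b-1/L)$.

Suppose that $H_i\ge B$, and put $e=(B-H_i^+)_+$. Since $H_i^++e\in\mathcal H$, (A2) gives $\langle D_i,e\rangle\ge\eta_ig_i(e)$. The left side is at most $-\|e\|_2^2$. If $e(h_i)>0$, then

$$Q_i\le H_i^+(h_i)+s<B(h_i)+s\le F(h_i),$$

so $v(Q_i)\le h_i$. Thus, $g_i(e)\ge0$ in every case, and $e=0$.

Finally, $v(q)\le b<\beta_i(q)$ is equivalent to $H_i(b)<q\le F(b)$. Hence $\Omega_i=\int_0^1(F-H_i)_+\,db\le s+2/L$. □

### B.4 Expected Gradient

Assume Asm. 1 and write $n=n_t$. For $i\ne j$, define

$$W_i=\binom{N-1}{n-1}^{-1}\sum_{\substack{I\not\ni i\\|I|=n-1}}\prod_{k\in I}H_k,\qquad C_{ij}=\binom{N-1}{n-1}^{-1}\sum_{\substack{I\not\ni i,j\\|I|=n-2}}\prod_{k\in I}H_k,$$

where $I$ ranges over sets of bidders. Then $W_i$ is the distribution function of $h_i$ given $i\in S_t$. The function $C_{ij}=C_{ji}$ is Lipschitz and nondecreasing, with values in $[0,1]$. Direct expansion gives

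$$W_j-W_i=C_{ij}(H_i-H_j),\qquad W_i'=\sum_{j\ne i}C_{ij}H_j'. \tag{A6}$$

For a bounded function $z$ determined before the round, Eq. (1) gives

$$\mathbb E_t\,g_i(z)=\frac nN\int_0^1z\,\big(W_i-(\theta_i-b)W_i'\big)\,db. \tag{A7}$$

This includes $n=1$, where $W_i=1$, $C_{ij}=0$, and $h_i=v(Q_i)=0$.

## C PROOFS

### C.1 Proof of Thm. 4.1

Let $\chi(x)=\max\{-1,\min\{1,x/\delta\}\}$ and $\phi(x)=\int_0^x\chi$. Define

$$V=\sum_{i<j}\int_0^1\phi(H_i-H_j)\,db,\qquad z_i=\sum_{j\ne i}\chi(H_j-H_i),$$

and the mismatch

$$M=\frac nN\sum_{i\ne j}\int_0^1\mathbb I\big[|H_i-H_j|\ge\delta\big]\,|\theta_i-\theta_j|\,W_i'\,db .$$

The function $V$ is convex, lies in $[0,N^2/2]$, and has gradient $-z_i$ with respect to $H_i$.

**Step 1: The change of $V$.** By (A3), $H_i+\delta\chi(H_j-H_i)\in\mathcal H$. By convexity, $H_i+cz_i\in\mathcal H$ for small $c>0$, and likewise in the next round. Convexity of $V$ and (A2) give

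$$V-V^+\ge\sum_i\langle z_i^+,D_i\rangle\ge\sum_i\eta_ig_i(z_i^+)\ge\eta\sum_ig_i(z_i)-2\eta N^2\varepsilon. \tag{A8}$$

The last step uses $\eta-\eta_i\le\gamma\eta$, $\|z_i\|_\infty\le N$, and $\|z_i^+-z_i\|_\infty\le2Ns/\delta\le N\delta$.

**Step 2: The expected drift.** By (A7), $\mathbb E_t\sum_ig_i(z_i)=\frac n{2N}\sum_{i\ne j}J_{ij}$, where, with $d=H_i-H_j$,

$$J_{ij}=\int_0^1\chi(d)\Big[(\theta_i-\theta_j)W_i'+(W_j-W_i)+(b-\theta_j)(W_j-W_i)'\Big]db .$$

Put $r=d\chi(d)-\phi(d)\in[0,\delta/2]$. By (A6),

$$\chi(d)(W_j-W_i)'=(C_{ij}\phi(d))'+rC_{ij}' .$$

The function $C_{ij}\phi(d)$ is Lipschitz and vanishes at both endpoints. Integration by parts therefore yields

$$J_{ij}=\int\chi(d)(\theta_i-\theta_j)W_i'\,db+\int rC_{ij}\,db+\int C_{ij}\phi(d)\,\mathrm d\theta_j+\int(b-\theta_j)\,rC_{ij}'\,db .$$

The first integrand is nonnegative, because $v$ is nondecreasing, and it equals $|\theta_i-\theta_j|W_i'$ where $|d|\ge\delta$. The second and third terms are nonnegative. The fourth is at least $-\delta/2$. Hence

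$$\mathbb E_t\sum_ig_i(z_i)\ge\frac M2-\frac{N^2\delta}4. \tag{A9}$$

Summing (A8) over time gives

$$\mathbb A[M]\le N^2\Big(\frac1{\eta T}+4\varepsilon+\frac\delta2\Big)\le6N^2\varepsilon .$$

**Step 3: From mismatch to prices.** If $n=1$, then $X=0$. Otherwise, for each $i\in S_t$,

$$Y_i\text{ lies between }Q_i=H_i(h_i)\text{ and }H_j(h_i)\text{ for some }j\ne i. \tag{A10}$$

Indeed, if $Y_i\ge Q_i$, the competitor $j$ with the highest quantile has $H_j(h_i)\ge q_j=Y_i$. If $Y_i<Q_i$, the competitor $j$ with the highest bid has $H_j(h_i)=q_j\le Y_i$.

If $|Q_i-Y_i|\ge\delta$, this $j$ satisfies $|H_i(h_i)-H_j(h_i)|\ge\delta$ and $|v(Q_i)-v(Y_i)|\le|\theta_i(h_i)-\theta_j(h_i)|$. These cases contribute at most $M$ to $\mathbb E_tX$.

In the remaining cases, $|v(Q_i)-v(Y_i)|\le v(Y_i+\delta)-v(Y_i-\delta)$. Since $Y_i$ has density at most $N$, (A1) bounds their total contribution by $2N^2\delta$. Thus $\mathbb A[X]\le8N^2\varepsilon$. The welfare bound follows from Eq. (6). □

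### C.2 Proof of Thm. 4.2

All implied constants in this proof are absolute. The main task is to prove

$$\mathbb A\Big[\sum_i\int_0^1p_i\,dq\Big]\ge-O(N^2\varepsilon)-\frac N2\,\mathbb A\Big[\sum_i\Omega_i\Big]. \tag{A11}$$

**Step 1: A smoothed potential.** Let $(AH)(b)=\frac1{2\delta}\int_{b-\delta}^{b+\delta}H$, and define

$$\xi_i=AH_i-1-\frac\delta2H_i\in[-3/2,\,0].$$

On $[0,1]$, we have $AH=A_0H+a_0$. Here $a_0$ is a fixed function coming from the extension of $H$, and $A_0$ is the symmetric operator with kernel $\mathbb I[|b-c|\le\delta]/(2\delta)$. Its norm on $L^2[0,1]$ is at most $1$. Thus, $\xi_i$ is the gradient at $H_i$ of

$$\Lambda(H)=\tfrac12\langle H,A_0H\rangle+\langle a_0-1,H\rangle-\tfrac\delta4\|H\|_2^2 .$$

Expanding this quadratic and using Lem. B.1 gives

$$\Lambda(H_i^+)-\Lambda(H_i)\ge\langle\xi_i^+,D_i\rangle-\tfrac12\|D_i\|_2^2\ge\langle\xi_i^+,D_i\rangle-\eta s .$$

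Set $\Gamma=\sum_i\Lambda(H_i)-V$ and $Z_i=\xi_i+z_i$. Then $|\Gamma|=O(N^2)$, and

$$\Gamma^+-\Gamma\ge\sum_i\langle Z_i^+,D_i\rangle-N\eta s. \tag{A12}$$

**Step 2: The effect of the projection.** For $H\in\mathcal H$, we have $0\le(AH)'\le1/(2\delta)\le\delta L/2$. Hence, for small $c>0$,

$$(H_i^++c\xi_i^+)'=(1-c\delta/2)(H_i^+)'+c(AH_i^+)'\in[0,L].$$

Also $H_i^++cz_i^+\in\mathcal H$ for small $c$. By averaging, $H_i^++cZ_i^+$ has slopes in $[0,L]$ for small $c$. It is at most $0$ at $b=0$ and at most $1$ at $b=1$.

Let $\underline H(b)=(1-L(1-b))_+$, the smallest element of $\mathcal H$. Then $\max\{H_i^++cZ_i^+,\underline H\}\in\mathcal H$. Insert this in (A2), divide by $c$, and let $c\to0$. Bounded convergence gives

$$\langle D_i,Z_i^++e_i\rangle\ge\eta_ig_i(Z_i^++e_i),\qquad e_i:=(Z_i^+)_-\,\mathbb I[H_i^+=\underline H].$$

Where $H_i^+=\underline H$, we have $D_i\le0$ and $z_i^+\ge0$. Therefore $\langle D_i,e_i\rangle\le0$ and $0\le e_i\le3/2$. Using Eq. (1),

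$$\langle D_i,Z_i^+\rangle\ge\eta_ig_i(Z_i^+)-\eta\,\mathbb I[i\in S_t]\,(v(Q_i)-h_i)_+\,e_i(h_i). \tag{A13}$$

We bound the product $(v(Q_i)-h_i)_+\,e_i(h_i)$. It is zero if $n=1$, and at most $3/(2L)$ if $h_i>1-1/L$.

Suppose instead that $n\ge2$, $h_i\le1-1/L$, and $e_i(h_i)>0$. Then $H_i^+(h_i)=0$, so $\xi_i^+(h_i)\ge-1$. Since $Z_i^+(h_i)<0$, it follows that $\sum_{j\ne i}\chi(H_j^+(h_i))<1$. Thus, $H_j^+(h_i)<\delta$ for all $j$, and

$$Y_i\le\max_jH_j(h_i)<\delta+s .$$

This event has probability at most $\delta+s$. The last term of (A13) therefore has expectation $O(\eta\delta)$.

As in (A8), replacing $\eta_ig_i(Z_i^+)$ by $\eta g_i(Z_i)$ costs $O(\eta N\varepsilon)$. Combining (A12), (A13), and (A9), we obtain

$$\frac1\eta\,\mathbb E_t[\Gamma^+-\Gamma]\ge\mathbb E_t\sum_ig_i(\xi_i)+\frac M2-O(N^2\varepsilon). \tag{A14}$$

**Step 3: The smoothing error.** Let $r_i=H_i-AH_i$. Writing $H_i$ as a mixture of unit steps gives

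$$r_i(b)=\int_0^1k(b-c)H_i'(c)\,dc,\qquad k(x)=\tfrac12\operatorname{sgn}(x)\,(1-|x|/\delta)_+ .$$

In particular, $|r_i|\le1/2$ and $\|r_i\|_1\le\delta/2$. We have $\xi_i=-(1-H_i)-r_i-\frac\delta2H_i$. Using Eq. (5) with $\omega=1$, together with (A6) and (A7),

$$\mathbb E_t\sum_ig_i(\xi_i)\ge-\mathbb E_t\sum_i\int p_i\,dq+\frac nN\sum_{i\ne j}\int(\theta_i-b)\,C_{ij}\,r_i\,H_j'\,db-O(N\delta). \tag{A15}$$

We replace $(\theta_i-b)C_{ij}$ by the symmetric coefficient

$$a_{ij}(b)=\big(\max\{\theta_i(b),\theta_j(b)\}-b\big)_+\,C_{ij}(b).$$

The two differ by at most $\big(|\theta_i-\theta_j|+(b-\theta_j)_+\big)C_{ij}$. Since $|r_i|\le1/2$, the cost of this replacement has three parts.

- The term $|\theta_i-\theta_j|$ on $\{|H_i-H_j|\ge\delta\}$ costs at most $M/2$, since $C_{ij}H_j'\le W_i'$.
- Elsewhere, $|\theta_i-\theta_j|\le v(H_j+\delta)-v(H_j-\delta)$. Substituting $q=H_j(b)$ and using (A1) bounds the cost by $N^2\delta$.
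- The term $(b-\theta_j)_+$ costs at most $\frac N2\sum_j\Omega_j$, since $\int(b-\theta_j)_+H_j'\,db=\Omega_j$.

Now exchange $i$ with $j$ and $b$ with $c$. Since $k$ is odd and $a_{ij}=a_{ji}$,

$$\sum_{i\ne j}\int a_{ij}\,r_i\,H_j'\,db=\frac12\sum_{i\ne j}\iint\big(a_{ij}(b)-a_{ij}(c)\big)\,k(b-c)\,H_j'(b)H_i'(c)\,db\,dc .$$

The functions $\theta_i$, $\theta_j$, and $C_{ij}$ are nondecreasing, and $0\le C_{ij}\le1$. Hence $a_{ij}(b)-a_{ij}(c)\ge-(b-c)$ for $b>c$. It follows that, for all $b$ and $c$,

$$\big(a_{ij}(b)-a_{ij}(c)\big)k(b-c)\ge-|b-c|\,|k(b-c)|\ge-\delta/8 .$$

The sum is therefore at least $-N^2\delta/16$.

Insert these bounds into (A15) and then into (A14). The terms $M/2$ cancel, leaving

$$\frac1\eta\,\mathbb E_t[\Gamma^+-\Gamma]\ge-\mathbb E_t\sum_i\int p_i\,dq-\frac N2\sum_i\Omega_i-O(N^2\varepsilon).$$

Averaging over time proves (A11), because $|\Gamma|=O(N^2)$ and $1/(\eta T)\le\delta$.

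**Step 4: Payoffs and revenue.** By Lem. B.2(c),

$$\int|\bar p_i|\,dq=2\int(\bar p_i)_+\,dq-\int\bar p_i\,dq\le2\rho-\int\bar p_i\,dq .$$

Thus, (A11) and Lem. B.3 give $\mathbb E\sum_i\int|\bar p_i|\,dq=O(N^2\varepsilon)$. By Eq. (4) and Thm. 4.1,

$$\mathbb E\sum_i\int|\Delta\bar w_i(q)|\,dq\le\mathbb E\,\bar X+\mathbb E\sum_i\int|\bar p_i|\,dq=O(N^2\varepsilon).$$

In each round, the function $\Delta w_i(\cdot)$ does not depend on the current $q_i$. Hence $\Delta w_i(q_i)-\int\Delta w_i(q)\,dq$ is a bounded martingale difference. Its time average has expected absolute value $O(T^{-1/2})=O(\delta)$. This proves the bound for the realized payoffs. The bound for revenue follows from Eq. (6) and Thm. 4.1. □

### C.3 Proof of Thm. 4.4

Implied constants now depend only on $N$. Label the bidders so that $\eta_1=\eta$ and $\eta_2=(1-\gamma)\eta$. Let $\ell=\lfloor1/(100\eta)\rfloor$. From $\rho\le1/5$, we get $\eta\le1/300$, and hence $\ell\ge3$, $1/\ell\le200\eta$, and $2\ell\le T/2$. Define

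$$d_t=\max_{i,j}\|H_{i,t}-H_{j,t}\|_\infty,\qquad d=\mathbb A[d_t],\qquad K=N\rho-\mathbb E\,\Delta\bar R,\qquad P_t^\omega=\mathbb E_t\int\omega p_1\,dq .$$

**Step 1: Disagreement costs revenue.** Since $v(q)=q$, the expected payment of participant $i$ given $h_i$ is

$$\int p_i\,dq+Q_i(1-Q_i)=\int p_i\,dq+\int_{Q_i}^1(2q-1)\,dq .$$

Its expected second-price payment given $Y_i$ is $\int_{Y_i}^1(2q-1)\,dq$. Each mechanism always has one winner, so $\mathbb E_t\Delta R=\mathbb E_t\sum_i\int p_i\,dq+2\,\mathbb E_t\Delta\mathrm{SW}$. Therefore

$$K=\sum_i\Big(\rho-\mathbb A\Big[\int p_i\,dq\Big]\Big)+2\,\mathbb A[-\Delta\mathrm{SW}]. \tag{A16}$$

Every term is nonnegative by Lem. B.2(c). In particular, $\mathbb A[P_t^1]\ge\rho-K$. Applying Lem. B.2(c) to the weights $\omega$ and $1-\omega$ gives

$$-K\le\mathbb A[P_t^\omega]\le\rho. \tag{A17}$$

Choose $i,j,b$ with $H_i(b)-H_j(b)=d_t$, and divide $(H_j(b),H_i(b)]$ into thirds. With probability at least $\binom N2^{-1}(d_t/3)^3$, both bidders participate, $q_i$ is in the top third, and all other participants' quantiles are in the bottom third. Then $j$ outbids $i$, and at least $d_t/3$ of welfare is lost. By (A16) and Jensen's inequality,

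$$d=O(K^{1/4}). \tag{A18}$$

**Step 2: Unequal rates constrain local overpayment.** By (A10), $|Q_i-Y_i|\le d_t$. Also $\|\beta_i-\beta_1\|_1=\|H_i-H_1\|_1\le d_t$. Thus, for every $i$,

$$\mathbb E_t\int\omega p_i\,dq=\frac nN\int_0^1\omega(q)\Big(q^{n-1}\beta_1(q)-\frac{n-1}nq^n\Big)dq+O(d_t). \tag{A19}$$

Let $\alpha_0,\dots,\alpha_T\in[0,1]$ be deterministic, with $|\alpha_t-\alpha_{t-1}|\le1/\ell$. Consider

$$\Psi_t=(1-\alpha_{t-1})\Phi_\omega(H_{1,t})+\alpha_{t-1}\Phi_\omega(H_{2,t}).$$

Changing $\alpha_{t-1}$ to $\alpha_t$ changes this expression by at most $d_t/\ell\le200\eta d_t$. Applying (A4) to bidders $1$ and $2$, and comparing them by (A19), gives

$$\mathbb E_t[\Psi_{t+1}-\Psi_t]\ge\eta\big((1-\gamma\alpha_t)P_t^\omega-O(d_t+\rho)\big).$$

Since $|\Psi_t|\le1$, averaging yields $\mathbb A[(1-\gamma\alpha_t)P_t^\omega]\le O(d+\rho)$. The same holds with $1-\alpha_t$ in place of $\alpha_t$. Together with (A17), these two inequalities give

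$$\gamma\,\big|\mathbb A[\alpha_tP_t^\omega]\big|\le K+O(d+\rho). \tag{A20}$$

**Step 3: Local overpayment cannot vanish.** Put $\mu_t=\int_0^1q^2\beta_{1,t}(q)\,dq$. By Lem. B.1, $|\mu_{t+\ell}-\mu_t|\le2\eta\ell\le1/50$.

Suppose that $n_t=2$, so $n_{t+\ell}=3$. Apply (A19) with the weight $\mathrm{id}(q)=q$ at time $t$ and the weight $1$ at time $t+\ell$:

$$\frac N2P_t^{\mathrm{id}}-\frac N3P_{t+\ell}^{1}=\Big(\mu_t-\frac18\Big)-\Big(\mu_{t+\ell}-\frac16\Big)+O(d_t+d_{t+\ell})\ge\frac1{50}-O(d_t+d_{t+\ell}). \tag{A21}$$

In each complete period of $2\ell$ rounds, set $\alpha_t=\min\{k,\ell-k\}/\ell$ in the $k$-th round of the two-bidder block. Set $\alpha_t=0$ elsewhere. Each complete period carries total weight $\lfloor\ell^2/4\rfloor/\ell\ge\ell/5$, and these periods cover at least half of the rounds. Hence $\bar\alpha\ge1/20$.

Multiply (A21) by $\gamma\alpha_t$ and average. Apply (A20) to $\alpha$ and to its shift by $\ell$. This gives $\gamma=O(K+d+\rho)$. By (A18) and $K\le N+1$, we get $\gamma=O(K^{1/4}+\rho)$, and so

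$$K\ge c\gamma^4-O(\rho)$$

for some $c>0$ depending only on $N$. This is the revenue bound. Finally, Eqs. (6) and (A16) give

$$\mathbb E\sum_i\Delta\bar w_i=\mathbb A[\Delta\mathrm{SW}]+K-N\rho\ge\frac K2-N\rho,$$

which is the payoff bound. □
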